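\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Sharp Coherence and Noise Thresholds for\\ Quasi-Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Lai and Shen proposed the quasi-orthogonal matching pursuit (QOMP) algorithm, which selects the best pair of columns in each iteration. They showed that it recovers an $s$-sparse signal in $s$ iterations when the sensing matrix is large and has mutual coherence $\mu\le 1/(5s)$. We find the optimal form of this result. If the best $N$-tuple is selected, then $s-N+1$ iterations suffice whenever $\mu<1/(\max\{2s,N(s-N+1)\}-1)$, and neither bound can be improved. For QOMP this means $s-1$ iterations under $\lambda:=1-(2s-1)\mu>0$. We also determine the noise threshold of QOMP. The ratio of the smallest nonzero entry to the noise norm that is needed to capture the support in $s$ iterations is $(1+o(1))\max\{\sqrt5/2,\sqrt{3\mu/\lambda^3}\}$ as $s$ and $\lambda/\mu$ tend to infinity. This is smaller than the classical threshold $2/\lambda$ of orthogonal matching pursuit, by an unbounded factor when $\lambda\to0$.
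\end{abstract}

\section{Introduction}
Let $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{m\times n}$ be a sensing matrix with unit columns, and let $x\in\mathbb R^n$ have support $S$ of size $s$. We wish to find $x$, or at least $S$, from
\[
b=\Phi x+v,
\]
where $v$ is a noise vector. We write $\|\cdot\|$ for the $2$-norm, $\eps=\|v\|$ and $x_{\min}=\min_{i\in S}|x_i|$. An index is \emph{correct} if it lies in $S$, and \emph{wrong} otherwise. For an index set $A$, let $P_A$ be the orthogonal projection onto the span of the columns in $A$, and let $P_A^\perp=I-P_A$. Our only assumption on $\Phi$ will be a bound $\mu$ on its \emph{mutual coherence},
\[
\mu(\Phi):=\max_{i\ne j}|\ip{\phi_i}{\phi_j}|\le\mu .
\]

Orthogonal matching pursuit (OMP) repeatedly selects the column most correlated with the residual and then solves a least squares problem. Tropp \cite{Tropp} proved that, without noise, it recovers $x$ in $s$ iterations if $\mu<1/(2s-1)$. This is also the condition of Donoho and Elad \cite{DE} for uniqueness of the sparse solution, and it is sharp \cite{CWX}. With noise, Donoho, Elad and Temlyakov \cite{DET} showed that OMP finds $S$ if
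\begin{equation}\label{classical}
x_{\min}>\frac{2\eps}{1-(2s-1)\mu};
\end{equation}
see also Cai and Wang \cite{CW}. Results of the same kind for orthogonal least squares are in \cite{Tseng,SGIH}. Herzet, Soussen, Idier and Gribonval \cite{HSIG} found the sharp coherence condition for these algorithms when some correct and some wrong columns have already been selected.

Generalized OMP (GOMP) \cite{WKS} selects the $N$ most correlated columns at once. In terms of the restricted isometry constants $\delta_k$, it succeeds in $s$ iterations if $\delta_{Ns+1}<(s/N+1)^{-1/2}$ \cite{CG}. For $N\ge8$ an absolute bound on $\delta_{O(Ns)}$ is enough \cite{Xu,WKLS}. These results concern a different selection rule from the one studied here, and their hypotheses do not follow from $\mu<1/(2s-1)$.

Lai and Shen \cite{LS} proposed to select the pair of columns whose span best approximates the residual, and they suggested the extension to $N$-tuples. We state the algorithm in that generality. Their QOMP is the case $N=2$, and OMP is the case $N=1$.

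\medskip
\noindent\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1:} QOMP with $N$-tuples\\[-1.2ex]
\rule{\textwidth}{0.4pt}\\
\textbf{Input:} $\Phi$, $b$, $N$, and the number of iterations $k_{\max}$.\\
\textbf{Initialization:} $S_0=\emptyset$, $r_0=b$.\\
\hspace*{1em}\textbf{for} $k=1,\dots,k_{\max}$\\
\hspace*{3em}choose a set $J_k$ of $N$ indices outside $S_{k-1}$ that maximizes $\|P_{J_k}r_{k-1}\|$;\\
\hspace*{3em}$S_k=S_{k-1}\cup J_k$; \quad $r_k=P_{S_k}^\perp b$;\\
\hspace*{1em}\textbf{end}\\
\textbf{Output:} the last set $S_k$, and $\hat x$ equal to $\Phi_{S_k}^\dagger b$ on $S_k$ and to $0$ elsewhere.\\[-1.2ex]
\rule{\textwidth}{0.4pt}
\medskip

Here $\dagger$ is the Moore--Penrose inverse. Ties are broken arbitrarily, and if fewer than $N$ indices are left, all of them are taken. Without noise we stop as soon as $r_k=0$. With noise all $k_{\max}$ iterations are performed.

The main result of \cite[Theorems 1 and 2]{LS} is as follows. Suppose that $\mu(\Phi)\le1/f(m)$, where $f(m)\to\infty$ and $f(m)=o(\sqrt m)$, and that $2\le s\le f(m)/5$. Then, for large $m$, QOMP recovers $x$ from $b=\Phi x$ in $s$ iterations. A noisy version is \cite[Theorem 3]{LS}. Lai and Shen also ask which conditions would reduce the number of iterations, ideally to $\lceil s/2\rceil$. We prove the following.
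\begin{itemize}
\item Without noise, Algorithm 1 recovers $x$ in $s-N+1$ iterations if $\mu<1/(\max\{2s,N(s-N+1)\}-1)$, for matrices of any size (Theorem \ref{thm:main}). Both bounds are sharp (Theorem \ref{thm:sharp}). The statement reduces to Tropp's theorem for $N=1$ and to the uniqueness theorem for $N=s$. For QOMP it gives $s-1$ iterations under $\mu<1/(2s-1)$.
\item With noise, QOMP succeeds under \eqref{classical} (Theorem \ref{thm:noise}), but much less is needed. Theorem \ref{thm:rho} gives the asymptotically exact threshold. It stays at $x_{\min}\approx(\sqrt5/2)\eps$ until $s$ is within a distance of order $\mu^{-2/3}$ of the uniqueness limit $(1+1/\mu)/2$.
\item No positive coherence bound lets QOMP finish in fewer than $s-1$ iterations for all signals. However, if the unselected columns are projected before each selection, then $\lceil s/N\rceil$ iterations suffice under $\mu<1/(2s-1)$ (Theorem \ref{thm:proj}).
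\end{itemize}

Section 2 contains the recovery guarantees. Section 3 discusses the cost of the algorithms and gives the examples that prove sharpness. Open problems are in Section 4, and a known estimate is reproved in Appendix A.

\section{Theoretical Analysis of Convergence}
\subsection{Signal Recovery in the Noiseless Setting}
Throughout Section 2 we assume $s\ge2$, $\mu(\Phi)\le\mu$ and $0<\mu<1/(2s-1)$. Put
\[
L=1+\frac1\mu,\qquad d=L-2s>0,\qquad \lambda=\mu d=1-(2s-1)\mu,\qquad
\mu_\ell=\frac{1+\mu}{L-\ell}\quad(0\le\ell<L).
\]
Note that $\mu_\ell\ge\mu_0=\mu$. The lemmas of this subsection allow noise, since they will be used again in the next one. The first is a form of an estimate in \cite{HSIG}.

\begin{lemma}\label{lem:gram}
Let $\Lambda$ be an index set of size $\ell<L$, and put $\tilde\phi_i=P_\Lambda^\perp\phi_i$. The columns in $\Lambda$ are linearly independent, and for $i,j\notin\Lambda$,
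\[
\|P_\Lambda\phi_i\|^2\le\mu_\ell-\mu,\qquad
\bigl|\ip{\tilde\phi_i}{\tilde\phi_j}-(1+\mu)1_{\{i=j\}}\bigr|\le\mu_\ell .
\]
The Gram matrix of any $q$ of the vectors $\tilde\phi_i$, $i\notin\Lambda$, has least eigenvalue at least $1+\mu-q\mu_\ell$. Moreover, let $T=S\setminus\Lambda$, $c_i=\ip{\phi_i}{P_\Lambda^\perp b}$ and $e_i=\ip{\phi_i}{P_\Lambda^\perp v}$. Then
\begin{equation}\label{corr}
|c_i-(1+\mu)x_i-e_i|\le\mu_\ell\|x_T\|_1\qquad(i\notin\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The next lemma shows that a least squares fit improves when all wrong columns are replaced at once by correct ones, unless the missing entries are at the noise level.

\begin{lemma}\label{lem:exchange}
Let $C\subset S$, and let $B$ be a set of $q$ wrong indices, where $1\le q\le s-|C|$. Let $H$ index $q$ entries of largest modulus of $x_{S\setminus C}$. If $\|P_{C\cup B}b\|\ge\|P_{C\cup H}b\|$, then
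\[
\lambda\|x_H\|_1\le2\sqrt q\,\eps .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:gram} with $\Lambda=C$, and put $\alpha=1+\mu-q\mu_\ell\in(0,1]$. For $A=B,H$, let $\Pi_A$ be the projection onto the span of $\{\tilde\phi_i:i\in A\}$. With $f=\sum_{i\in T}x_i\tilde\phi_i$ we have
\[
\|P_{C\cup A}b\|^2=\|P_Cb\|^2+\|\Pi_A(f+v)\|^2 .
\]
The hypothesis therefore gives $\|\Pi_Hf\|-\|\Pi_Bf\|\le2\eps$.

Let $X=\|x_H\|_1$ and $Y=\|x_T\|_1\le(s-\ell)X/q$. Every vector $w$ satisfies $\|\Pi_Aw\|\le\sqrt{q/\alpha}\,\max_{i\in A}|\ip{\tilde\phi_i}{w}|$. Apply this to $f$ with $A=B$, and to $\sum_{i\in T\setminus H}x_i\tilde\phi_i$ with $A=H$. Since $\|\sum_{i\in H}x_i\tilde\phi_i\|\ge\sqrt{\alpha/q}\,X$, we obtain
\[
\|\Pi_Bf\|\le\sqrt{q/\alpha}\,\mu_\ell Y,\qquad
\|\Pi_Hf\|\ge\sqrt{\alpha/q}\,X-\sqrt{q/\alpha}\,\mu_\ell(Y-X).
\]
Subtracting, and using $(s-\ell)/(L-\ell)\le s/L$, gives
\[
2\eps\ge\frac{(1+\mu)X-2q\mu_\ell Y}{\sqrt{q\alpha}}
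\ge\frac{(1+\mu)X}{\sqrt{q\alpha}}\Bigl(1-\frac{2(s-\ell)}{L-\ell}\Bigr)
\ge\frac{\lambda X}{\sqrt q}.\qedhere
\]
\end{proof}

This lemma handles the first iteration. The later iterations compare spans of unprojected columns, so they need a different argument.

\begin{lemma}\label{lem:select}
Let $2\le N\le s$. In iteration $k$ of Algorithm 1, put $c_i=\ip{\phi_i}{r_{k-1}}$ and $\Gamma=\max_{j\in J_k}|c_j|$. Then
\[
|c_i|\le|c_j|+\frac{2(N-1)}{L-N}\,\Gamma\qquad\text{for all }i\notin S_k,\ j\in J_k .
\]
\end{lemma}
\begin{proof}
Let $r=r_{k-1}$, $A=J_k\setminus\{j\}$ and $P_Ar=\Phi_Ay$. By Gershgorin's theorem, the least eigenvalue of $\Phi_A^\top\Phi_A$ is at least $1-(N-2)\mu=\mu(L-N+1)$. Hence, for $p\notin A$,
\[
|\ip{\phi_p}{P_Ar}|\le\mu\|y\|_1\le\kappa\Gamma,\qquad \kappa=\frac{N-1}{L-N+1}.
\]
We also have
\[
\|P_{A\cup\{p\}}r\|^2=\|P_Ar\|^2+\frac{\ip{\phi_p}{r-P_Ar}^2}{\|P_A^\perp\phi_p\|^2},
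\]
and $\alpha\le\|P_A^\perp\phi_p\|\le1$ with $\alpha=1+\mu-\mu_{N-1}$, by Lemma \ref{lem:gram}. The choice $p=j$ is at least as good as $p=i$. Therefore
\[
|c_i|-\kappa\Gamma\le\frac{|c_j|+\kappa\Gamma}{\alpha}\le|c_j|+\Bigl(\frac{1+\kappa}{\alpha}-1\Bigr)\Gamma
=|c_j|+\frac{N-1}{L-N}\,\Gamma .
\]
Since $\kappa\le(N-1)/(L-N)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:wrong}
Let $2\le N\le s$ and $Nk<L$. Suppose that $T=S\setminus S_k$ has size $t\ge1$, and that iteration $k+1$ selects only wrong indices. Then $M=\max_{i\in T}|x_i|$ satisfies
\begin{equation}\label{theta}
(1+\mu)\,\theta M\le2\eps,\qquad\text{where }\ \theta=\frac{L-N}{L-1}-\frac{2t}{L-Nk}.
\end{equation}
If $N=2$ and $|S\cap S_k|\ge k+1$, then $\theta\ge d/L$, and hence $M\le2\eps/\lambda$.
\end{lemma}
\begin{proof}
Put $\beta=\mu_{Nk}tM+\eps$. By \eqref{corr} we have $\Gamma\le\beta$, while $|c_i|\ge(1+\mu)M-\beta$ for some $i\in T$. Lemma \ref{lem:select} gives $(1+\mu)M\le2\beta(L-1)/(L-N)$, which is \eqref{theta}. In the last case,
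\[
\frac{2t}{L-2k}\le\frac{2s-2-2k}{L-2k}\le\frac{2s-2}{L}\qquad\text{and}\qquad\frac{L-2}{L-1}\ge\frac{L-2}{L}.
\]
Thus $\theta\ge d/L$, and $(1+\mu)d/L=\lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le N\le s$, and suppose that
\begin{equation}\label{cond}
\mu(\Phi)<\frac1{\max\{2s,\;N(s-N+1)\}-1}.
\end{equation}
Then Algorithm 1 recovers every $x$ with at most $s$ nonzero entries from $b=\Phi x$ within $s-N+1$ iterations. In particular, QOMP does so within $s-1$ iterations if $\mu(\Phi)<1/(2s-1)$.
\end{theorem}
\begin{proof}
Choose a positive $\mu\ge\mu(\Phi)$ with $L>\max\{2s,N(s-N+1)\}$. If $x$ has at most $N$ nonzero entries, then $r_1=0$, and $\hat x=x$ because any $2s$ columns are independent. Since \eqref{cond} persists when $s$ is decreased, we may now assume that $|S|=s>N$.

We show by induction that
\begin{equation}\label{count}
|S\cap S_k|\ge N+k-1
\end{equation}
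until $S$ is captured. Lemma \ref{lem:exchange}, with $C=S_1\cap S$, $B=S_1\setminus S$ and $\eps=0$, shows that $S_1\subset S$. This is \eqref{count} for $k=1$.

Suppose that \eqref{count} holds and $S\not\subset S_k$. Then $k\le s-N$ and $1\le t\le s-N-k+1$. We claim that $\theta>0$ in \eqref{theta}. For $N=2$ this was computed in the proof of Lemma \ref{lem:wrong}. For $N\ge3$ it is enough to show that the affine function
\[
\psi(k)=(L-N)(L-Nk)-2(L-1)(s-N-k+1)
\]
is positive at $k=1$ and at $k=s-N$. From $L>2s$ we get
\[
\psi(1)>(L-N)^2-L(L-2N)>0 .
\]
From $L-N(s-N)>N$ and $L>2N+2$ we get
\[
\psi(s-N)>N(L-N)-2(L-1)=(N-2)L-N^2+2>N^2-2N-2>0 .
\]
This proves the claim. It follows that $t<L-Nk$, so $r_k\ne0$ by \eqref{corr}, applied to the largest missing entry. Hence iteration $k+1$ is performed, and by Lemma \ref{lem:wrong} it selects a correct index. The induction is complete.

We conclude that $S\subset S_k$ for some $k\le s-N+1$. Then $r_k=0$ and $|S_k|<L$, so the selected columns are independent and $\hat x=x$.
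\end{proof}

\subsection{Signal Recovery in the Noisy Setting}
In this subsection $N=2$. We start with a bound that holds for all $s$ and $\mu$ under consideration.

\begin{theorem}\label{thm:noise}
If $x_{\min}>2\eps/\lambda$, then QOMP satisfies $S\subset S_{s-1}$.
\end{theorem}
\begin{proof}
If $S_1$ contained $q\ge1$ wrong indices, Lemma \ref{lem:exchange} would give $\lambda qx_{\min}\le2\sqrt q\,\eps$, contrary to the hypothesis. So $S_1\subset S$. By Lemma \ref{lem:wrong} and induction, each later iteration selects a correct index until none is left.
\end{proof}

Say that a run of QOMP \emph{fails} if $S\not\subset S_s$. Define the noise threshold
\[
\rho(s,\mu)=\sup\,\frac{x_{\min}}{\|v\|},
\]
where the supremum is over all failing runs with $|S|=s$ and $\mu(\Phi)\le\mu$, for matrices of any size. Thus $\rho(s,\mu)$ is the least $\rho$ for which $x_{\min}>\rho\eps$ guarantees success in $s$ iterations.

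Theorem \ref{thm:noise} says that $\rho(s,\mu)\le2/\lambda$. To go below this bound we allow iterations in which both indices are wrong. We will show that, once the large entries have been found, every wrong selection removes a definite amount of energy from the noise. This limits the number of wrong selections.

\begin{theorem}\label{thm:rho}
As $s\to\infty$ and $d=\lambda/\mu\to\infty$, at arbitrary relative rates,
\begin{equation}\label{rho}
\rho(s,\mu)=(1+o(1))\max\Bigl\{\frac{\sqrt5}{2},\ \sqrt{\frac{3\mu}{\lambda^3}}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower} below. Suppose that the upper bound is false. Then there are a fixed $\eta\in(0,1)$ and a sequence of failing runs with $s,d\to\infty$ such that, after scaling,
\begin{equation}\label{small}
x_{\min}=1,\qquad \eps\le(1-\eta)\min\Bigl\{\frac2{\sqrt5},\ \frac{\mu d^{3/2}}{\sqrt3}\Bigr\}.
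\end{equation}
All limits below are taken along this sequence, and we discard finitely many terms when necessary. Put $K=3\eps/\lambda$. We have $\mu<\min\{1/s,1/d\}$ and $\eps\le\eps^{2/3}\le\mu^{2/3}d$. Hence
\begin{equation}\label{sizes}
K\le\sqrt{3d},\qquad \eps\sqrt s\le d\,s^{-1/6}.
\end{equation}

\emph{Step 1: the large entries.} Let $k_0\ge0$ be the first $k$ such that $|x_i|\le K$ for all $i\notin S_k$. By Lemma \ref{lem:exchange}, if $S_1$ contains a wrong index, then all entries outside $S_1$ have modulus at most $2\sqrt2\eps/\lambda\le K$. So $S_1$ contains a correct index if $k_0\ge1$, and two correct indices if $k_0\ge2$. In the latter case, Lemma \ref{lem:wrong} and induction give $|S\cap S_k|\ge k+1$ for $1\le k\le k_0$. Since the run fails, $k_0$ exists and is at most $s-2$. Also $K\ge1$, because some correct index is never selected.

Let $t_0=|S\setminus S_{k_0}|\ge1$. We have shown that $t_0\le s-k_0$, and that $t_0\le s-k_0-1$ if $k_0\ge2$. Call an index \emph{late} if it is selected in one of the iterations $k_0+1,\dots,s$. At most $t_0-1$ late indices are correct. The number $W$ of late wrong indices is therefore at least $2(s-k_0)-t_0+1$. This is at least $s-k_0+1$ in all cases, and at least $t_0+3$ if $k_0\ge2$. Thus, for $s\ge4$,
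\begin{equation}\label{W}
W\ge\max\{t_0+1,\,4\}.
\end{equation}

\emph{Step 2: the cost of a wrong index.} List the late wrong indices in order of selection, and let $j$ be the $h$-th one, selected in iteration $k$. Use the notation of Lemma \ref{lem:gram} with $\Lambda=S_{k-1}$, and put
\[
t=|T|\le t_0,\qquad D=L-\ell-2t,\qquad E_h=|e_j| .
\]
Then $D=d+|\Lambda\cap S|-|\Lambda\setminus S|$. At least half of the indices in $S_{k_0}$ are correct, so $D\ge d-h$. We consider only $h\le(1-\eta)d$, for which $D\ge\eta d$.

Since $\mu_\ell t\le(1+\mu)/2$, inequality \eqref{corr} shows that every $|c_i|$ is at most $3K$. The set $T'=S\setminus S_k$ is nonempty, and Lemma \ref{lem:select} gives $|c_i|\le|c_j|+12\mu K$ for $i\in T'$. Applying \eqref{corr} to both sides, we get
\begin{equation}\label{point}
E_h\ge(1+\mu)|x_i|+\sgn(x_i)e_i-2\mu_\ell\|x_T\|_1-12\mu K\qquad(i\in T').
\end{equation}

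We average this over $T'$. Let $X\ge1$ be the mean of $|x_i|$ and $\bar e$ the mean of $\sgn(x_i)e_i$. As $j$ is wrong, $T\setminus T'$ has at most one element. So $\|x_T\|_1\le tX+K$ and $|T'|\ge t/2$. The mean of the vectors $\sgn(x_i)\phi_i$ has norm at most $1$, and its squared norm is at most $1/|T'|+\mu\le2/|T'|$. Therefore
\[
|\bar e|\le\eps\min\{1,2/\sqrt t\}.
\]
Using $1+\mu=\mu_\ell(2t+D)$ and $\mu\le\mu_\ell$, the average of \eqref{point} yields
\[
E_h\ge\mu_\ell DX-14\mu_\ell K-|\bar e|
\ge\mu_\ell D\Bigl(1-|\bar e|-\frac{14K+2t|\bar e|}{D}\Bigr).
\]
By \eqref{sizes}, $14K+2t|\bar e|\le14K+4\eps\sqrt s=o(d)$. So, uniformly in $h\le\min\{W,(1-\eta)d\}$,
\begin{equation}\label{cost}
E_h\ge(1-|\bar e|-o(1))\,\mu_\ell D .
\end{equation}
Here $1-|\bar e|\ge1-2/\sqrt5>1/10$ and $\mu_\ell D\ge D/(2t+D)$. In particular,
\begin{equation}\label{crude}
E_h\ge\frac1{10}\cdot\frac{\eta d}{2t+\eta d}.
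\end{equation}

\emph{Step 3: the available energy.} Let $v_k=P_{S_k}^\perp v$. Then
\[
\|v_{k-1}\|^2-\|v_k\|^2=\|P_{S_k}v_{k-1}\|^2\ge\|P_{J_k}v_{k-1}\|^2\ge\frac1{1+\mu}\sum_{j\in J_k}\ip{\phi_j}{v_{k-1}}^2 .
\]
Summing over $k$ gives
\begin{equation}\label{energy}
\sum_hE_h^2\le(1+\mu)\eps^2 .
\end{equation}

\emph{Step 4: the contradiction.} After passing to a subsequence, one of the following three cases holds.

(a) \emph{$t_0$ is bounded.} Fix $i\in S\setminus S_s$, and let $j_1,\dots,j_4$ be the first four late wrong indices, which exist by \eqref{W}. Since $\ell\le2s$, we have $\mu_\ell\le2/d$. By \eqref{sizes}, the last two terms of \eqref{point} are $o(1)$. By Lemma \ref{lem:gram}, $|e_p-\ip{\phi_p}{v}|\le\sqrt{\mu_\ell}\,\eps=o(1)$ for $p\notin\Lambda$. Adding the four instances of \eqref{point}, we find
\[
4|\ip{\phi_i}{v}|+\sum_{h=1}^4|\ip{\phi_{j_h}}{v}|\ge4-o(1).
\]
The left side is the inner product of $v$ with a vector $\pm4\phi_i\pm\phi_{j_1}\pm\dots\pm\phi_{j_4}$, whose norm is $\sqrt{20}+o(1)$. So $\eps\ge2/\sqrt5-o(1)$, contrary to \eqref{small}.

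(b) \emph{$t_0\to\infty$ and $t_0/d$ is bounded.} By \eqref{W} and \eqref{crude}, $E_h$ exceeds a fixed positive constant for all $h\le\min\{t_0,(1-\eta)d\}$. The number of these $h$ tends to infinity, contrary to \eqref{energy}.

(c) \emph{$t_0/d\to\infty$.} Now $W>d$ and $\mu d\le d/t_0\to0$. Let $h\le(1-\eta)d$. If $t\ge d$, then $\bar e=o(1)$, and \eqref{cost} gives $E_h\ge(1-o(1))\mu(d-h)$. If $t<d$, then \eqref{crude} gives $E_h\ge\eta/30\ge\mu d$, so the same bound holds. Hence
\[
\sum_hE_h^2\ge(1-o(1))\,\mu^2\sum_{1\le h\le(1-\eta)d}(d-h)^2=(1-\eta^3-o(1))\,\frac{\mu^2d^3}{3}.
\]
Since $1-\eta^3>(1-\eta)^2$, this contradicts \eqref{small} and \eqref{energy}.
\end{proof}

The set $S_s$ contains wrong indices as well. They can be removed at little cost in the threshold.

\begin{corollary}\label{cor:exact}
For every $\eta>0$ there is $s_0$ such that the following holds when $s,d\ge s_0$. If
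\[
x_{\min}>(1+\eta)\max\bigl\{\sqrt2,\ \sqrt{3\mu/\lambda^3}\bigr\}\,\eps ,
\]
then, after $s$ iterations of QOMP, the $s$ entries of $\hat x$ of largest modulus are exactly those indexed by $S$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:rho} we have $S\subset S_s$, so $z=\hat x-x$ satisfies $\Phi z=P_{S_s}v$. Take distinct $i,j\in S_s$ and apply Lemma \ref{lem:gram} with $\Lambda=S_s\setminus\{i,j\}$. This gives
\[
\eps^2\ge\|z_i\tilde\phi_i+z_j\tilde\phi_j\|^2\ge(1+\mu-2\mu_{2s-2})(z_i^2+z_j^2)\ge\frac{d}{d+2}(z_i^2+z_j^2).
\]
So $|z_i|+|z_j|\le\sqrt{2+4/d}\,\eps<x_{\min}$ for large $d$. It follows that $|\hat x_i|>|\hat x_j|$ whenever $i\in S$ and $j\notin S$.
\end{proof}

\begin{remark}
By the usual two-point argument, no method can identify $S$ with a constant below $\sqrt2$. Indeed, move an entry of modulus $x_{\min}$ to a new position, with a suitable sign. This changes $\Phi x$ by at most $\sqrt2\,x_{\min}$, and the midpoint is consistent with both signals. So QOMP followed by pruning is asymptotically optimal among all methods when $d\ge(3/2)^{1/3}\mu^{-2/3}$.
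\end{remark}

\begin{remark}
The hypothesis printed in \cite[Theorem 3]{LS} is $x_{\min}>\frac{f(m)-5s}{5f(m)}\eps$. This is not sufficient, by Theorem \ref{thm:lower}, and the reciprocal factor was presumably intended. That factor exceeds $5$. In the same range of $s$, the constant in Theorem \ref{thm:noise} is below $10/3$, and the one in Theorem \ref{thm:rho} tends to $\sqrt5/2\approx1.118$.
\end{remark}

\subsection{Recovery in $\lceil s/N\rceil$ Iterations}
Lemma \ref{lem:exchange} applies to every iteration if the unselected columns $\phi_i$ are replaced by $P_{S_{k-1}}^\perp\phi_i$ before the selection. This leads to the following variant.

\medskip
\noindent\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 2:} Projected QOMP with $N$-tuples\\[-1.2ex]
\rule{\textwidth}{0.4pt}\\
Run Algorithm 1 with $k_{\max}=\lceil s/N\rceil$, but choose as $J_k$ a set of $\min\{N,s-|S_{k-1}|\}$ indices outside $S_{k-1}$ that maximizes $\|P_{S_{k-1}\cup J_k}b\|$.\\[-1.2ex]
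\rule{\textwidth}{0.4pt}
\medskip

For $N=1$ this is orthogonal least squares, for which guarantees of the following type are known \cite{Tseng,SGIH}.

\begin{theorem}\label{thm:proj}
Let $N\ge1$. If $\mu<1/(2s-1)$ and $x_{\min}>2\eps/\lambda$, then Algorithm 2 selects only correct indices, and $S_{\lceil s/N\rceil}=S$.
\end{theorem}
\begin{proof}
Suppose that $S_{k-1}\subset S$ and that $B=J_k\setminus S$ has $q\ge1$ elements. Put $C=S_k\cap S$. Then $q\le s-|C|$, and the set $C\cup H$ of Lemma \ref{lem:exchange} was a possible value of $S_k$. The lemma gives $\lambda qx_{\min}\le2\sqrt q\,\eps$, a contradiction.
\end{proof}

\section{Computational Complexity and Worst-Case Examples}
\subsection{Computational Complexity of Algorithms 1 and 2}
Let $N=2$ and $m\le n$. The Gram matrix can be computed once in $O(mn^2)$ operations. Given this matrix and the correlations $c_i$, each pair is evaluated in constant time, so an iteration of Algorithm 1 costs $O(n^2)$. Algorithm 2 also needs the Gram matrix of the projected columns. That matrix changes by a term of rank two in each iteration, so the update again costs $O(n^2)$. Both algorithms thus take $O((m+s)n^2)$ operations.

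\subsection{Worst-Case Examples}
All our examples use the regular simplex, which is also the extremal dictionary in \cite{HSIG}. Let $U_n$ have unit columns $u_1,\dots,u_n\in\mathbb R^{n-1}$ with $\ip{u_i}{u_j}=-1/(n-1)$ for $i\ne j$. Then
\[
U_n^\top U_n=\frac n{n-1}\Bigl(I-\frac1n\mathbf 1\mathbf 1^\top\Bigr),\qquad \sum_iu_i=0 .
\]
Let $b=U_ny$, let $\Lambda$ be the set of selected indices, and let $\bar y$ be the mean of the $y_i$ with $i\notin\Lambda$. The residual is $r=\sum_{i\notin\Lambda}(y_i-\bar y)u_i$. Indeed, this vector is orthogonal to the selected columns, and $b-r=\sum_{i\in\Lambda}(y_i-\bar y)u_i$. Hence $\|r\|^2=\frac n{n-1}\sum_{i\notin\Lambda}(y_i-\bar y)^2$. For a set $J$ of $N<n$ unselected indices, inverting the Gram matrix of its columns gives
\begin{equation}\label{score}
\frac{n-1}{n}\|P_Jr\|^2=\sum_{j\in J}(y_j-\bar y)^2+\frac1{n-N}\Bigl(\sum_{j\in J}(y_j-\bar y)\Bigr)^2 .
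\end{equation}

\begin{lemma}\label{lem:simplex}
Let $2\le N<s$ and $n\ge\max\{2s,N(s-N+1)\}$. Fix $y_s,\dots,y_n\in[0,1]$, at least $(N-1)(s-N-1)$ of which are zero, and let $y_i=R^{s-i}$ for $i<s$. Apply Algorithm 1 to $U_n$ and $b=U_ny$. If $R$ is large enough, then $S_{s-N}$ consists of $1,\dots,s-1$ and of indices $j$ with $y_j=0$.
\end{lemma}
\begin{proof}
In the first iteration, the set $\{1,\dots,N\}$ leaves a residual of norm $O(R^{s-N-1})$. Any other set leaves unselected both an entry that is at least $R^{s-N}$ and an entry that is at most $1$. Its residual has norm at least $(R^{s-N}-1)/\sqrt2$. So $S_1=\{1,\dots,N\}$.

Suppose that $1\le k<s-N$ and that $S_k$ consists of $1,\dots,N+k-1$ and of indices of zero entries. Put $i=N+k$. The number of unselected indices is $p=n-Nk\ge2N$. Rescale so that $y_i=1$. The other unselected entries then lie in $[0,1/R]$, and $\bar y\to1/p$ as $R\to\infty$. In the limit, the value of \eqref{score} for a set containing $i$ exceeds its value for a set not containing $i$ by
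\[
\frac1p\Bigl(p-2+\frac{p-2N}{n-N}\Bigr)>0 .
\]
Thus $i\in J_{k+1}$ for large $R$.

Now fix $\bar y$, and regard \eqref{score} as a function of the other $N-1$ entries of $y_J$ on the cube $[0,1/R]^{N-1}$. Each partial derivative tends uniformly to
\[
-\frac2p+\frac{2(1-N/p)}{n-N}=-\frac{2Nk}{p(n-N)}<0 .
\]
So the maximum is attained only when these entries vanish. Enough zero entries are available by assumption, and the lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $2\le N\le s$ and $v=0$.
\begin{enumerate}
\item[(i)] For every $\mu>0$ there are $\Phi$ with $\mu(\Phi)\le\mu$ and an $s$-sparse $x$ for which Algorithm 1 has $S\not\subset S_{s-N}$.
\item[(ii)] There are $\Phi$ with equality in \eqref{cond} and an $s$-sparse $x$ that Algorithm 1 does not recover, whatever the value of $k_{\max}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x=(R^{s-1},\dots,R,1,0,\dots,0)$ with $R$ large. Part (i) is trivial if $N=s$. Otherwise it follows from Lemma \ref{lem:simplex} with $n$ large.

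For (ii), take $\Phi=U_n$ with $n=\max\{2s,N(s-N+1)\}$. If $n=2s$, then $\sum_{i\le s}u_i=-\sum_{i>s}u_i$. So two $s$-sparse signals have the same measurements, and one of them is not recovered.

If $n>2s$, then $N<s$, and the vector $x$ above has $(N-1)(s-N)$ zero entries. By Lemma \ref{lem:simplex}, the indices left after $s-N$ iterations are $s$ and $N-1$ wrong ones, and the residual is nonzero. The next iteration selects all of them. The selected columns are then dependent, and the output is $U_n^\dagger U_nx=x-\frac1n(\sum_ix_i)\mathbf 1\ne x$.
\end{proof}

\begin{theorem}\label{thm:lower}
We have $\rho(s,\mu)\ge\sqrt5/2$ for all $s\ge3$ and $0<\mu<1/(2s-1)$. Moreover, $\rho(s,\mu)\ge(1-o(1))\sqrt{3\mu/\lambda^3}$ as $s,d\to\infty$.
\end{theorem}
\begin{proof}
For the first bound, fix $a\in(1/5,1)$ and take
\[
\Phi=U_n,\qquad x=(R^{s-1},\dots,R,1,0,\dots,0),\qquad v=-\tfrac45u_s+a(u_{s+1}+\dots+u_{s+4}).
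\]
Then $b=U_ny$ with $y_s=1/5$ and $y_{s+1}=\dots=y_{s+4}=a$. Choose first $n$ and then $R$ large. By Lemma \ref{lem:simplex}, after $s-2$ iterations the only unselected nonzero entries of $y$ are $y_s,\dots,y_{s+4}$. In the last two iterations, \eqref{score} equals $\sum_{j\in J}y_j^2+O(1/n)$, independently of $R$. These iterations therefore select $s+1,\dots,s+4$, and the run fails. Here $x_{\min}=1$, and $\|v\|^2\to16/25+4a^2$ as $n\to\infty$. Letting $a$ decrease to $1/5$ gives $\rho(s,\mu)\ge\sqrt5/2$.

For the second bound, note that $\sqrt{3\mu/\lambda^3}=\sqrt3\,(2s+d-1)/d^{3/2}$. This tends to zero along any sequence on which $d/s$ is bounded below, so we may assume $d=o(s)$. Let $d'$ be the even integer in $[d,d+2)$, and take $\Phi=U_n$ with $n=2s+d'$. Then $\mu(\Phi)\le\mu$. Put $h=d'/2+1$ and
\[
a_k=\frac{\max\{h-k,0\}}{s-2h}\qquad(k\ge0).
\]
Let $x$ equal $1$ on $S=\{1,\dots,s\}$. Let $y$ equal $1$ on $S$, take each of the values $-a_0,\dots,-a_{h-1}$ at two wrong indices, and vanish elsewhere. Set $v=U_n(y-x)$.

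We claim that, for $0\le k\le s/2$, iteration $k+1$ selects two wrong indices with $y_j=-a_k$. Assume this for the earlier iterations. Then $p=2s+d'-2k$ indices are left. Among them are two such wrong indices, because there are $s+d'\ge s+2$ wrong indices in all. We have $1>\bar y\ge(s-2ha_k)/p$, so
\[
p\,(a_k+2\bar y-1)\ge(p-4h)a_k-(d'-2k).
\]
If $k<h$, then $p\ge2s$, and the right side is at least $2(h-k)-(d'-2k)=2$. If $k\ge h$, it equals $2k-d'\ge2$. In both cases $a_k+\bar y>1-\bar y$. All unselected entries lie in $[-a_k,1]$, so $|y_j-\bar y|$ is largest exactly when $y_j=-a_k$. A pair of such indices maximizes both terms of \eqref{score}, and every other pair has a smaller first term. This proves the claim.

At least $s+1$ of the $2s$ selected indices are therefore wrong, and the run fails. Since $x_{\min}=1$ and $2s\mu\to1$, the bound follows from
\[
\|v\|^2\le\frac{2n}{n-1}\sum_{k<h}a_k^2=(1+o(1))\frac{d^3}{12s^2}=(1+o(1))\frac{\lambda^3}{3\mu}.\qedhere
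\]
\end{proof}

\begin{remark}
For OMP with $s$ iterations, the factor $1/\lambda$ in \eqref{classical} is necessary. Let $L$ be an integer, and take $\Phi=U_L$, $x$ equal to $1$ on $\{1,\dots,s\}$, and $v=-au_{s+1}$. The first index selected by OMP is wrong as soon as $a>d/(L-2)=\lambda/(1-\mu)$. For example, if $d$ is about $\mu^{-3/4}$, then OMP needs $x_{\min}/\eps$ of order $\mu^{-1/4}$. By Corollary \ref{cor:exact}, QOMP followed by pruning needs only $\sqrt2+o(1)$.
\end{remark}

\section{Discussions and Future Research}
Theorems \ref{thm:main} and \ref{thm:sharp} settle the noiseless problem under a coherence hypothesis, for every tuple size. They also show that larger tuples need not help. For $N\ge3$ and $s>N(N-1)/(N-2)$, Algorithm 1 requires a strictly smaller coherence than QOMP, because it can accumulate $N-1$ wrong columns per iteration. Algorithm 2 does not have this defect.

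In the noisy setting, Theorem \ref{thm:rho} does not determine $\rho(s,\mu)$ when $s$ or $d$ stays bounded. Theorem \ref{thm:noise} still applies there, but we do not know the best constant. The analogue of \eqref{rho} for $N\ge3$, and the threshold for random noise, are also open.

Finally, all our results concern the worst case. It would be interesting to explain, by an average-case analysis, the advantage of QOMP over GOMP that was observed numerically in \cite{LS}.

\section{Appendix A: Proof of Lemma \ref{lem:gram}}
For $\ell\ge1$, Gershgorin's theorem shows that the least eigenvalue of $\Phi_\Lambda^\top\Phi_\Lambda$ is at least $1-(\ell-1)\mu=\mu(L-\ell)>0$. So the columns in $\Lambda$ are independent, and for $i\notin\Lambda$,
\[
\|P_\Lambda\phi_i\|^2\le\frac{\|\Phi_\Lambda^\top\phi_i\|^2}{\mu(L-\ell)}\le\frac{\ell\mu}{L-\ell}=\mu_\ell-\mu .
\]
This bound is trivial for $\ell=0$. Next,
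\[
\ip{\tilde\phi_i}{\tilde\phi_j}=\ip{\phi_i}{\phi_j}-\ip{P_\Lambda\phi_i}{P_\Lambda\phi_j}
\qquad\text{and}\qquad
\bigl|\ip{\phi_i}{\phi_j}-(1+\mu)1_{\{i=j\}}\bigr|\le\mu .
\]
The entrywise estimate follows by the Cauchy--Schwarz inequality. A $q\times q$ matrix with entries of modulus at most $\mu_\ell$ has norm at most $q\mu_\ell$, which gives the eigenvalue bound. Finally, $c_i-e_i=\sum_{j\in T}\ip{\tilde\phi_i}{\tilde\phi_j}x_j$, and this gives \eqref{corr}. \hfill$\Box$

\end{document}
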